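# When Do Non-Abelian Groups Help in Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Boneh extended the Kushilevitz–Mansour algorithm to Fourier bases of finite $p$-groups, so that a class of functions can be learned by finding a group structure on its domain for which it has small $L_1$-norm. We ask whether a non-Abelian group is ever needed for this purpose.

We show that the answer changes exactly at nilpotency class $p$. Groups of smaller class, and direct powers of a fixed $p$-group, can be replaced by Abelian groups at polynomial cost. Groups of class $p$ cannot. In particular, there is a group of class two on $\{0,1\}^n$ with a family of eight-leaf decision trees such that, for every Abelian group structure on the cube, almost all of these trees have all their Fourier coefficients below $2^{-\Omega(\sqrt n/\log^2 n)}$. For this family the exponent is optimal up to the logarithmic factor.

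# 1 Introduction

The algorithm of Kushilevitz and Mansour [12] learns a boolean function from membership queries when its expansion in parity functions has small $L_1$-norm. Boneh [1] replaced the parity functions by the matrix entries of the irreducible representations of a $p$-group $G$, with a corresponding norm $L_G$. He treated direct powers $H^k$ in detail and sketched the general case. He also introduced decision trees that branch on cosets of normal subgroups, and showed that they have small norm.

The group is chosen by the learner, and the same domain carries a great many Abelian group structures. This leads to a question which, to our knowledge, has not been considered: can one of them always do the work of $G$? For a single function the question has little content, since any balanced function on the cube becomes a parity after the points are relabeled. The group must be chosen before the target is known.

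To allow for the error of a learning algorithm, let $L_G^\epsilon(f)$ be the least value of $L_G(g)$ over all $g$ with $\mathrm E|f-g|^2\le\epsilon$.

**Definition 1.1** *A family of $p$-groups has* Abelian substitutes *if there is a constant $C$ such that every $G$ in the family carries an Abelian group structure $A$, on the same set, satisfying*
$$L_A^\epsilon(f)\le \big(L_G(f)/\epsilon\big)^C$$
*for all $f:G\to\{1,-1\}$ and all $0<\epsilon\le\frac12$.*

No relation between the two group operations is assumed. In this paper we prove the following.

**Theorem 1.1** *Let $p$ be a prime and $c\ge1$. The $p$-groups of nilpotency class at most $c$ have Abelian substitutes if and only if $c<p$.*

The failure at class $p$ occurs already for trees of constant size, and the loss is exponential in a power of $\log|G|$. For $p=2$, the case of the boolean cube, we give a self-contained proof with a nearly sharp bound. For odd $p$ we use a structure theorem from a recent preprint of Milićević [17]. We also show that the powers $H^k$ of a fixed $p$-group have Abelian substitutes, whereas for every non-Abelian 2-group $H$ the subgroups of these powers do not.

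The condition $c<p$ is familiar from the Lazard correspondence [14], which supplies our substitute. The orbit method [2] expands the traces of representations in the characters of this Abelian group. Learning requires a bound on individual matrix entries, and we prove one. It is well known that Lazard's construction does not extend to class $p$ in general; see [5], and [8] for Abelian operations defined by words. Our lower bounds exclude every Abelian operation, however it is defined, even if only a small correlation is required.

Other related work includes that of Sanders [18] on coset decision trees over a fixed group, and that of Kuznetsova and Roydor [13] on nearly isometric isomorphisms of Fourier algebras. The closest precedent for our obstruction is an example of Tao, described in [11, Remark 1.6]. It is a map from $\mathbb F_2^n$ to quadratic forms which is additive up to bounded rank but far from every additive map.

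# 2 Comparing two orthonormal bases

In this section we fix notation and give two ways of comparing norms. Expectations are uniform unless stated otherwise, $(f,g)=\mathrm E[f\bar g]$, and $\|f\|^2=(f,f)$. Logarithms are to base 2.

Every irreducible representation $\rho$ of a $p$-group $G$ can be written with unitary monomial matrices, which have one nonzero entry in each row and column. As in [1], we fix such a form; our results hold for every choice. The functions $\sqrt{d}\,\rho_{k,l}$, where $d$ is the degree of $\rho$, make up an orthonormal basis $\mathcal B_G$. For an Abelian group this is the basis of characters. Put
$$L_G(f)=\sum_{b\in\mathcal B_G}|(f,b)|,\qquad \mu_G(f)=\max_{b\in\mathcal B_G}|(f,b)|.$$

The first lemma combines Lemmas 2.1 and 3.1 of [1].

**Lemma 2.1** *Let $A$ be an Abelian group on the set $G$ and let $e\ge0$. Suppose $L_A(b)\le d^e$ whenever $b\in\mathcal B_G$ comes from a representation of degree $d$. Then every boolean $f$ satisfies $L_A^\epsilon(f)\le (L_G(f)/\epsilon)^{2e+1}$ for $0<\epsilon\le1$.*

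**Proof** Let $t=\epsilon/L_G(f)$, and let $g$ be the sum of the terms $(f,b)b$ with $|(f,b)|>t$. Then $\|f-g\|^2\le tL_G(f)=\epsilon$. Since $|b|$ takes only the values $0$ and $\sqrt d$, and $\|b\|=1$, we have
$$|(f,b)|\le \mathrm E|b|=d^{-1/2}.\tag{1}$$
Hence only degrees $d<t^{-2}$ occur in $g$, and $L_A(g)\le t^{-2e}L_G(f)$. □

**Lemma 2.2** *If $\|\psi\|=1$ then $L_G^\epsilon(f)\ge\big(|(f,\psi)|-\sqrt\epsilon\,\big)/\mu_G(\psi)$.*

**Proof** If $\|f-g\|^2\le\epsilon$ then $|(f,\psi)|-\sqrt\epsilon\le|(g,\psi)|\le L_G(g)\mu_G(\psi)$. □

A boolean function that factors through a quotient of $G$ of order $m$ is computed by a $G$-decision tree with one internal node and $m$ leaves [1, Definition 5.1]. We call it a *one-node tree*. It has at most $m$ nonzero coefficients, so $L_G(f)\le\sqrt m$ by Parseval's identity.

# 3 Groups with Abelian Substitutes

We begin with the product groups of [1].

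**Theorem 3.1** *Let $G=H^k$ with $|H|=p^h$. There is an Abelian group $A$ on $G$ such that $L_A(b)\le d^{h/2}$ for every $b\in\mathcal B_G$ of degree $d$. Hence $L_A^\epsilon(f)\le(L_G(f)/\epsilon)^{h+1}$ for boolean $f$.*

**Proof** Let $H'$ be the commutator subgroup. Number the elements of each coset of $H'$ arbitrarily. This identifies the set $H$ with the Abelian group $B=H/H'\times\mathbb Z_{|H'|}$, and every representation of $H$ of degree one becomes a character of $B$. Take $A=B^k$.

An irreducible representation of $G$ is equivalent to a tensor product of $k$ irreducible representations of $H$. Suppose $s$ of the factors have degree greater than one, so that $d\ge p^s$. Every matrix entry is a function of those $s$ coordinates times a character of $A$. Thus $b$ is a unit vector with at most $|H|^s\le d^h$ nonzero coefficients over $A$. □

For groups of small class we need two classical facts.

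**Theorem 3.2 (Lazard [14]; see also [8])** *Let $G$ be a $p$-group of class less than $p$. There is a word $w$ in the commutator subgroup of the free group on $x,y$ such that $x+y=xy\,w(x,y)$ is an Abelian group operation on $G$.*

Every subgroup $N$ of $G$ is therefore an additive subgroup, and every homomorphism $N\to\mathbb C^*$ is an additive character of $N$.

**Theorem 3.3 (Hall–Petresco [9, III.9])** *For any $x,y$ in a group of class at most $c$ there are elements $z_1,\dots,z_c$ such that $x^jy^j=z_1^{\binom j1}\cdots z_c^{\binom jc}$ for all $j\ge0$.*

**Theorem 3.4** *Let $G$ be a $p$-group of class at most $c$, where $1\le c<p$, and let $A$ be the group of Theorem 3.2. Every unitary monomial representation $\rho$ of degree $d$ satisfies $L_A(\rho_{k,l})\le d^{c-1}$. Hence $L_A^\epsilon(f)\le (L_G(f)/\epsilon)^{2c}$ for boolean $f$.*

**Proof** The representation defines an action of $G$ on the $d$ coordinates, and $\rho_{k,l}$ is supported on $\{g: gl=k\}$. Partition this set according to the trajectory $(g^jl)_{j\ge0}$.

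We first count the parts. Suppose $g^jl=h^jl$ for $1\le j\le c$, and apply Theorem 3.3 to $g^{-j}h^j$. Taking $j=1,\dots,c$ in turn shows that $z_1,\dots,z_c$ all fix $l$. So the two trajectories agree for every $j$. As the first step is prescribed, there are at most $d^{c-1}$ parts.

Now consider the part containing $g$. Let $N$ be the subgroup fixing every point $g^jl$. An element has the same trajectory as $g$ exactly when it agrees with $g$ on these points, so the part is $gN$. Moreover, $g$ normalizes $N$. The function $\chi(y)=\rho_{l,l}(y)$ is a homomorphism $N\to\mathbb C^*$, and
$$\rho_{k,l}(gy)=\rho_{k,l}(g)\chi(y)\qquad(y\in N).$$

Write $g+y=g\,\tau(y)$, where $\tau(y)=y\,w(g,y)$. The word $y\,w(x,y)$ lies in the normal closure of $y$. Thus $\tau(y)$ is a fixed product of conjugates $g^jy^{\pm1}g^{-j}$. It follows that $\tau(N)\subseteq N$, and hence that $g+N=gN$. It also follows that $\chi\circ\tau$ is a product of homomorphisms $N\to\mathbb C^*$, so it is an additive character.

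On each part, therefore, $\rho_{k,l}$ is a translate of a character of an additive subgroup, times a constant of modulus one. Such a function, extended by zero, has $L_A$-norm 1. Summing over the parts gives the first claim. The second is Lemma 2.1 with $e=c-\frac12$. □

This proves the "if" half of Theorem 1.1.

# 4 Groups without Abelian Substitutes

We first treat $p=2$. Let $V=\mathbb F_2^r$. Let $G_r$ be the set of pairs $(v,M)$, where $v\in V$ and $M$ is an $r\times r$ matrix over $\mathbb F_2$ with
$$M+M^T=vv^T+\operatorname{diag}(v).\tag{2}$$
It is a group of class two, for $r\ge2$, under
$$(v,M)(v',M')=(v+v',\;M+M'+vv'^T).$$
For a given $v$, one solution of (2) is the strictly upper triangular part $M_0(v)$ of $vv^T$. The others differ from it by symmetric matrices. Thus $|G_r|=2^n$ with $n=r(r+3)/2$.

For $a,b,u\in V$ define
$$f_{a,b,u}(v,M)=(-1)^{a^TMb+u\cdot v}.$$
The map
$$(v,M)\mapsto\begin{pmatrix}1&a\cdot v&a^TMb+u\cdot v\\0&1&b\cdot v\\0&0&1\end{pmatrix}\tag{3}$$
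is a homomorphism to the dihedral group of order 8. So $f_{a,b,u}$ is a one-node tree with at most eight leaves.

**Theorem 4.1** *Let $A$ be any finite Abelian group, and let $x\mapsto(v(x),M(x))$ be any map from $A$ to $G_r$ for which $v(x)$ is uniformly distributed. Regard the $f_{a,b,u}$ as functions on $A$. Then, for large $r$,*
$$\mathop{\mathrm E}_{a,b,u}\ \mu_A(f_{a,b,u})\le 2^{-\Omega(r/\log^2r)},$$
*where the implied constant is absolute.*

The theorem applies in particular to every Abelian structure on the set $G_r$. By Markov's inequality and Lemma 2.2, all but a $2^{-\Omega(\sqrt n/\log^2n)}$ fraction of the trees then satisfy
$$L_{G_r}(f)\le\sqrt8\qquad\text{and}\qquad L_A^{1/4}(f)\ge2^{\Omega(\sqrt n/\log^2n)}.$$

**Example** The coordinates $(v,\,M+M_0(v))$ identify $G_r$ with $A=\mathbb Z_2^n$. Here $f_{a,b,u}$ is a character times a function of $v$, so it has at most $2^r$ nonzero coefficients. Hence $\mu_A(f_{a,b,u})\ge2^{-r/2}$, and the exponent in Theorem 4.1 is optimal up to the factor $\log^2r$.

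## 4.1 From Large Coefficients to Tournaments

In outline, large Fourier coefficients force $M(y)+M(z-y)$ to be constant, up to low rank, for many $y$. We split one element $z$ in $m$ such ways, and give each vertex of $\{0,1\}^m$ one summand from each splitting. Equation (2) then produces a tournament on these vertices whose coordinate cuts all have low rank. Finally, we show that no such tournament exists.

**Definition 4.1** *A* tournament *on $\{0,1\}^m$ is a matrix $\alpha$ over $\mathbb F_2$, with rows and columns indexed by $\{0,1\}^m$, such that $\alpha_{ii}=0$ and $\alpha_{ij}+\alpha_{ji}=1$ for $i\ne j$. Its* width *is the largest rank of a submatrix with rows $\{i:i_t=e\}$ and columns $\{j:j_t\ne e\}$, where $1\le t\le m$ and $e\in\{0,1\}$.*

We need two lemmas. A tournament matrix itself is known to have large rank [4]; the first lemma finds large rank in a coordinate cut. Its splitting of monomials into halves is in the spirit of [3].

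**Lemma 4.1** *If $m$ is a positive multiple of 4, every tournament on $\{0,1\}^m$ has width at least $2^{m/6}/(8m)$.*

**Proof** Let $K$ be the width. View vectors as functions $\{0,1\}^m\to\mathbb F_2$. Write $x_t$ for the $t$-th coordinate function, $x^I=\prod_{t\in I}x_t$, and $\sum g$ for the sum of the values of $g$. The form $B(g,h)=g^T\alpha h$ satisfies
$$B(g,h)+B(h,g)=\Big(\sum g\Big)\Big(\sum h\Big)+\sum gh.\tag{4}$$

The form $B(x_tg,h)+B(g,x_th)$ has matrix $((i_t+j_t)\alpha_{ij})$, whose rank is at most $2K$. Let $U$ be the intersection of the left and right kernels of these $m$ forms. It has codimension at most $4Km$, and
$$B(x_tg,h)=B(g,x_th)\quad\text{whenever } g\in U\text{ or }h\in U.\tag{5}$$
Let $W$ be the space of all $g$ such that $\sum g=0$ and $x^Ig\in U$ for every $|I|<m/4$. By the entropy bound there are at most $2^{5m/6}$ such sets $I$. Hence
$$\operatorname{codim}W\le1+4Km\,2^{5m/6}.$$

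Take $g\in W$ and $|I|\le m/2$. In $B(x^Ig,g)$, move the variables of $x^I$ to the second argument one at a time. While a variable is being moved, the remaining variables number fewer than $m/2$. So one side holds fewer than $m/4$ of them, and (5) applies. We obtain $B(x^Ig,g)=B(g,x^Ig)$. Since $\sum g=0$ and $g^2=g$, equation (4) gives $\sum x^Ig=0$.

Thus $W$ is orthogonal to all monomials of degree at most $m/2$. These are linearly independent and number at least $2^{m-1}+1$. Therefore $2^{m-1}\le4Km\,2^{5m/6}$. □

In the setting of Theorem 4.1, write
$$v_z(y)=v(y)+v(z-y),\qquad M_z(y)=M(y)+M(z-y).$$
The second lemma replaces low-rank relations by exact vanishing on suitable subspaces, a device that also appears in [17].

**Lemma 4.2** *There is an absolute constant $C$ with the following property. Let $k\ge1$ and $m\ge2$ be integers with $r\ge Cm^2(k+\log m)$. Suppose*
$$\Pr_{z,y,y'\in A}\big[v_z(y)=v_z(y')\ \text{ and }\ \operatorname{rank}(M_z(y)+M_z(y'))\le k\big]\ge2^{-k}.$$
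*Then there is a tournament on $\{0,1\}^m$ of width at most $2k$.*

**Proof** Put $\eta=2^{-k-1}$. There is a set $Z\subseteq A$ of density at least $\eta$ such that, given any $z\in Z$, the event above has probability at least $\eta$. For each $z\in Z$ fix the best $y'$, and let $Y_z$ be the set of $y$ for which the event holds. Then $Y_z$ has density at least $\eta$ and is closed under $y\mapsto z-y$. For all $y,y'\in Y_z$,
$$v_z(y)=v_z(y'),\qquad \operatorname{rank}(M_z(y)+M_z(y'))\le2k.\tag{6}$$
Define
$$R(x,x',w)=M(x)+M(x')+M(w)+M(w+x'-x).$$
Note that $R(x,x',z-x')=M_z(x)+M_z(x')$.

A *configuration* consists of elements $z,y_0,\dots,y_m$ of $A$, together with elements $w_{s,t,e}\in A$ for $1\le s<t\le m$ and $e\in\{0,1\}$. Write $y_t^0=y_t$ and $y_t^1=z-y_t$. Call the configuration *good* if $z\in Z$, all of $y_0,\dots,y_m$ lie in $Y_z$, and
$$\operatorname{rank}R(y_s^0,y_t^e,w_{s,t,e})\le2k\quad\text{for all }s,t,e.$$

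*Step 1: there are many good configurations.* Put $\tau=\eta^3/(2m^2)$. Call a pair $(x,x')$ *rare* if $\Pr_w[\operatorname{rank}R(x,x',w)\le2k]<\tau$.

Choose $z$ uniformly from $Z$, and then $y_0,\dots,y_m$ independently and uniformly from $Y_z$. The triple $(z,x,x')=(z,y_s^0,y_t^e)$ takes each value with probability at most $(\eta|A|)^{-3}$. By (6) it always satisfies $\operatorname{rank}R(x,x',z-x')\le2k$. At most $\tau|A|^3$ triples satisfy this inequality with $(x,x')$ rare. So each of the $m(m-1)$ pairs $(y_s^0,y_t^e)$ is rare with probability at most $1/(2m^2)$, and with probability at least $\frac12$ none is rare.

This event contains at least $\frac12(\eta|A|)^{m+2}$ tuples $(z,y_0,\dots,y_m)$. Choosing the $w_{s,t,e}$ independently, we find that a uniformly random configuration is good with probability at least
$$\tfrac12\eta^{m+2}\tau^{m(m-1)}=2^{-O(m^2(k+\log m))}.\tag{7}$$

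*Step 2: a vector for each vertex.* The *view* of $i\in\{0,1\}^m$ consists of $y_0,y_1^{i_1},\dots,y_m^{i_m}$ and all the $w_{s,t,e}$. For $s<t$ put $e=i_s\oplus i_t$ and define
$$R^i_{s,t}=\begin{cases}R(y_s^{i_s},y_t^{i_t},w_{s,t,e})&\text{if }i_s=0,\\ R(y_t^{i_t},y_s^{i_s},w_{s,t,e})&\text{if }i_s=1.\end{cases}$$
This matrix is determined by the view of $i$. Because $A$ is Abelian,
$$y_t^e-y_s^0=y_s^1-y_t^{1-e}.$$
Hence, if $i$ and $j$ differ at both $s$ and $t$, the terms involving $w_{s,t,e}$ cancel and
$$R^i_{s,t}+R^j_{s,t}=M_z(y_s)+M_z(y_t).\tag{8}$$
By (6) and (8), in a good configuration every $R^i_{s,t}$ has rank at most $4k$.

Let $J_i\subseteq V$ be spanned by $v(y_0),v(y_1^{i_1}),\dots,v(y_m^{i_m})$, together with the rows and columns of those $R^i_{s,t}$ that have rank at most $4k$. It depends only on the view of $i$, and
$$\dim J_i\le m+1+8k\binom m2\le4km^2.$$
In a uniformly random configuration, $z$ is independent of the view of $i$. So $v(z-y_0)$ is uniform given that view, and
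$$\Pr[\,v(z-y_0)\in J_i\text{ for some }i\,]\le2^{m+4km^2-r}.$$
For large $C$ this is less than (7). Fix a good configuration in which $v(z-y_0)$ lies in none of the $J_i$. For each $i$ choose $a_i\in V$ orthogonal to $J_i$ with $a_i\cdot v(z-y_0)=1$.

*Step 3: the tournament.* Let $D_t=M_z(y_0)+M_z(y_t)$, which has rank at most $2k$. Set $\alpha_{ii}=0$, and for $i\ne j$ set
$$\alpha_{ij}=a_i^TD_ta_j,\quad\text{where $t$ is any coordinate with } i_t\ne j_t.$$
The choice of $t$ does not matter. Indeed, if $i$ and $j$ differ at $s<t$, then $D_s+D_t=R^i_{s,t}+R^j_{s,t}$ by (8), while $a_i^TR^i_{s,t}=0$ and $R^j_{s,t}a_j=0$. It follows that every submatrix in Definition 4.1 has rank at most $2k$.

Finally, add equation (2) over the four points $y_0,\,z-y_0,\,y_t^0,\,y_t^1$. The terms $\operatorname{diag}(v)$ cancel by (6). Therefore
$$\alpha_{ij}+\alpha_{ji}=a_i^T(D_t+D_t^T)a_j=\sum_x\big(a_i\cdot v(x)\big)\big(a_j\cdot v(x)\big),$$
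where $x$ runs over these four points. The term for $z-y_0$ is 1. The terms for $y_0$ and $y_t^{i_t}$ vanish by the choice of $a_i$, and the term for $y_t^{j_t}$ vanishes by the choice of $a_j$. So $\alpha$ is a tournament. □

**Proof of Theorem 4.1:** For a real function $f$ on $A$,
$$\sum_{\gamma\in\mathcal B_A}|(f,\gamma)|^4=\mathop{\mathrm E}_{z,y,y'}f(y)f(z-y)f(y')f(z-y').$$
Let $\delta$ be the average of this quantity over $f=f_{a,b,u}$. Since $\mathrm E_{a,b}(-1)^{a^TDb}=2^{-\operatorname{rank}D}$,
$$\delta=\mathop{\mathrm E}_{z,y,y'}\Big[\mathbf 1\{v_z(y)=v_z(y')\}\;2^{-\operatorname{rank}(M_z(y)+M_z(y'))}\Big].$$
Let $k=\lceil\log(2/\delta)\rceil$. Triples of rank greater than $k$ contribute less than $2^{-k}$, so the probability hypothesis of Lemma 4.2 holds.

Choose a multiple $m=O(\log 2k)$ of 4 with $2^{m/6}/(8m)>2k$. By Lemma 4.1 the conclusion of Lemma 4.2 is false. Hence
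$$r<Cm^2(k+\log m)=O(k\log^22k),$$
and $k=\Omega(r/\log^2r)$. The average of $\mu_A(f_{a,b,u})$ is at most $\delta^{1/4}\le2^{(2-k)/4}$. □

## 4.2 Arbitrary Primes

The same phenomenon occurs at class $p$ for every prime.

**Theorem 4.2** *For each prime $p$ there are a constant $\kappa>0$ and arbitrarily large $p$-groups $G$ of class at most $p$ with the following property. For every Abelian group $A$ on the set $G$, some one-node tree $f$ with at most $p^{p(p+1)/2}$ leaves satisfies*
$$L_A^{\epsilon}(f)\ge\exp\big((\log|G|)^\kappa\big)\qquad\text{for }\epsilon=1/(4p^2).$$

We prove this in the appendix. Since $L_G(f)$ is bounded in terms of $p$, it completes the proof of Theorem 1.1.

# 5 Applications

The running example of [1] is the quaternion group. By Theorem 3.1 its powers have Abelian substitutes. We now show that subgroups of these powers can do what no Abelian group and no fixed family of product groups can do. The same holds for every non-Abelian 2-group.

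**Theorem 5.1** *Fix 2-groups $H$ and $H_1$, with $H$ non-Abelian. For infinitely many $n$ there are a subgroup $G\le H^{O(n)}$ of order $2^n$ and a family of one-node trees on $G$, each with at most eight leaves, with the following property. If $G_1$ is a group on the same set which is Abelian or isomorphic to a power of $H_1$, then the average of $\mu_{G_1}(f)$ over the family is at most $2^{-\Omega(\sqrt n/\log^2n)}$.*

**Proof** Take non-commuting $x,y\in H$. Let $P\le H^3$ be generated by $X=(x,x,1)$ and $Y=(y,1,y)$. Choose a subgroup $N$ of index 2 in $P'$ which is normal in $P$. In $P/N$ the commutator subgroup has order 2, so it is central, and so are all squares.

If $X^{2i}Y^{2j}\in P'$, the last two coordinates show that $X^{2i}=Y^{2j}=1$. We may therefore factor $P/N$ by the subgroup generated by $X^2$ and $Y^2$ without losing the commutator. The quotient is generated by two involutions and has commutator subgroup of order 2. It is the dihedral group $D$ of order 8.

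The maps (3), with $a,b$ standard basis vectors and $u=0$, embed $G_r$ in $D^{r^2}$. Let $G$ be its preimage in $P^{r^2}$. Then $n=\Theta(r^2)$ and $G$ maps onto $G_r$. Pull the functions $f_{a,b,u}$ back to $G$. For Abelian $G_1$ the claim is Theorem 4.1.

If $G_1$ is a power of $H_1$, with $|H_1|=2^h$, let $A$ be its substitute from Theorem 3.1. For $b\in\mathcal B_{G_1}$ of degree $d$, that theorem and (1) give
$$|(f,b)|\le\min\big(d^{-1/2},\ d^{h/2}\mu_A(f)\big)\le\mu_A(f)^{1/(h+1)}.$$
The claim follows from the Abelian case and Jensen's inequality. □

# 6 Conclusions

We have located the point at which non-commutativity begins to matter for the method of [1]. Product groups, and $p$-groups of class less than $p$, yield no class of polynomial norm beyond those that Abelian groups already approximate. Groups of class $p$ do yield such classes, and on the boolean cube class two suffices.

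These results compare Fourier expansions and are not lower bounds on learning by other means. For instance, the functions $f_{a,b,u}$ are given by quadratic polynomials over $\mathbb F_2$ and can be learned by interpolation.

Two questions remain. We do not know whether some other group of order $2^n$ gives a gap of $2^{\Omega(n)}$. We also do not know whether 2-groups of larger class can in turn outperform all groups of class two.

# A Proof of Theorem 4.2

Throughout the appendix $\omega=e^{2\pi i/p}$, and implied constants may depend on $p$. We use three known results.

**Theorem A.1 (Balog–Szemerédi–Gowers and Plünnecke–Ruzsa; see [19])** *Suppose a finite subset $\Gamma$ of an Abelian group contains at least $\theta|\Gamma|^3$ solutions of $x_1+x_2=x_3+x_4$. Then some $\Gamma'\subseteq\Gamma$ has $|\Gamma'|\ge(\theta/2)^{O(1)}|\Gamma|$, and its sumset $(p+1)\Gamma'-p\Gamma'$ has size at most $(2/\theta)^{O(1)}|\Gamma'|$.*

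A *line* in a product of vector spaces is obtained by fixing all factors but one. A map is a *Freiman homomorphism of order $s$* if it preserves all equalities between two sums of $s$ elements of its domain.

**Theorem A.2 (Milićević [17, Theorem 4], improving [7])** *Let $V_1,\dots,V_k,W$ be finite-dimensional spaces over $\mathbb F_p$, and let $B\subseteq V_1\times\dots\times V_k$ have density $\eta>0$. Suppose a map $B\to W$ is a Freiman homomorphism of order 2 on the intersection of $B$ with each line. Then it agrees with a multiaffine map on a subset of $B$ whose density in the product is at least $\exp(-\log^{O_{k}(1)}(2/\eta))$.*

This theorem has no restriction on the characteristic.

The *bias* of a multilinear form $T$ is $\mathrm E\,\omega^T$, a positive real number. Its *partition rank* $\operatorname{prank}T$ is the least number of terms needed to write $T$ as a sum of products of two multilinear forms in complementary nonempty sets of its arguments.

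**Theorem A.3** *Let $T$ be a multilinear form over $\mathbb F_p$ with $p$ or $p+1$ arguments.*

1. *$\operatorname{bias}T\ge p^{-\operatorname{prank}T}$* [15].
2. *If $T'$ is a sum of multilinear forms in proper subsets of the arguments, then $|\mathrm E\,\omega^{T+T'}|\le\operatorname{bias}T$* [15].
3. *$\operatorname{prank}T\le\log^{O(1)}(4/\operatorname{bias}T)$* [10, 16].

## A.1 The Group

The construction is a variant of the Magnus embedding of a free group. Let $V=\mathbb F_p^r$, with standard basis $e_1,\dots,e_r$. Use the dot product to regard tensors as multilinear forms on $V$. For $M\in V^{\otimes j}$, let $S(M)$ be the sum of the $j!$ forms obtained by permuting the arguments of $M$. Put $\Delta(v)=\sum_iv_ie_i^{\otimes p}$.

In the tensor algebra of $V$ truncated above degree $p$, let $G$ be the set of elements $1+v+M_2+\dots+M_p$ such that
$$S(M_j)=v^{\otimes j}\quad(1<j<p),\qquad S(M_p)=v^{\otimes p}-\Delta(v).\tag{9}$$
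For $M$ of degree $i$ we have
$$S(M\otimes M')(a_1,\dots,a_j)=\sum_{|I|=i}S(M)(a_I)\,S(M')(a_{I^c}).$$
Together with the linearity of $\Delta$, this shows that $G$ is closed under multiplication. So $G$ is a subgroup of the group of elements with constant term 1, which is a $p$-group of class at most $p$. The map $v:G\to V$ is a homomorphism. It is onto, since $\sum_{j<p}e_i^{\otimes j}/j!\in G$. Thus $r\le\log|G|=O(r^p)$.

Write $M(x)$ for the component of degree $p$ of $x\in G$. Let $\Pi=V^2\times V\times\dots\times V$, with $p$ factors. For $\pi=((a_1,u),a_2,\dots,a_p)\in\Pi$ define
$$\phi_\pi(x)=M(x)(a_1,\dots,a_p)+u\cdot v(x).$$

Let $E_{i,j}$ denote the matrix units of size $p+1$. The map $y\mapsto\sum_j(a_j\cdot y)E_{j,j+1}$ on $V$ extends to a homomorphism of the truncated algebra. Multiply the image of $x$ by the central unitriangular matrix $I+(u\cdot v(x))E_{1,p+1}$. This gives a homomorphism from $G$ to the unitriangular group, with corner entry $\phi_\pi(x)$. Consequently
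$$f_\pi=\operatorname{sign}\operatorname{Re}\omega^{\phi_\pi}$$
is a one-node tree with at most $p^{p(p+1)/2}$ leaves.

## A.2 The Lower Bound

Fix an Abelian group $A$ on the set $G$. Define $\delta$ and $K$ by
$$2\delta=\mathop{\mathrm E}_\pi\,\mu_A(\omega^{\phi_\pi}),\qquad K=\log(2/\delta)\ge2.$$
Our aim is to show that $r\le K^{O(1)}$.

**Lemma A.1** *There are a character $\gamma_0$ of $A$ and a multiaffine map $\pi\mapsto\Phi_\pi$ from $\Pi$ to $\operatorname{Hom}(A,\mathbb F_p)$ such that*
$$\mathop{\mathrm E}_\pi\big|(\omega^{\phi_\pi},\gamma_0\,\omega^{\Phi_\pi})\big|^2\ge\exp(-K^{O(1)}).$$

**Proof** On a set $B\subseteq\Pi$ of density at least $\delta$ we can choose characters $\gamma_\pi$ with $|(\omega^{\phi_\pi},\gamma_\pi)|\ge\delta$. We begin by treating one line, following the method of Gowers [6].

Let $\ell$ be a line, identified with its varying factor. Let $B'\subseteq B\cap\ell$ have relative density at least $\delta^{O(1)}$ in $\ell$. On $\ell$ we can write $\phi_\pi(x)=\phi_0(x)+\pi\cdot\theta(x)$. For suitable numbers $\zeta_\pi$ of modulus one, the function
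$$\Psi(x,t)=\sum_{\pi\in B'}\zeta_\pi\,\omega^{\pi\cdot t}\,\overline{\gamma_\pi(x)}$$
satisfies $\mathrm E_x|\Psi(x,\theta(x))|\ge\delta|B'|$. Hence
$$\delta^4|B'|^4\le\mathop{\mathrm E}_x\sum_{t\in\ell}|\Psi(x,t)|^4\le|\ell|\,Q,$$
where $Q$ counts the additive quadruples in the graph $\Gamma=\{(\pi,\gamma_\pi):\pi\in B'\}$. So $Q\ge\delta^{O(1)}|\Gamma|^3$. Let $\Gamma'$ be given by Theorem A.1.

Let $\mathcal E$ be the set of characters $\chi$ with $(0,\chi)\in p\Gamma'-p\Gamma'$. The translates of the graph $\Gamma'$ by these elements are disjoint, so $|\mathcal E|\le\delta^{-O(1)}$. A nontrivial character has mean zero, so its real part is at most $\frac12$ on at least a third of $A$. Random choice therefore gives $O(K)$ points of $A$ such that every nontrivial $\chi\in\mathcal E$ has real part at most $\frac12$ at one of them.

Cut the unit circle into $7p$ equal arcs. Pass to a $\delta^{O(1)}$ fraction of $\Gamma'$ on which, for each chosen point $x$, the value $\gamma_\pi(x)$ stays in one arc. A product of $p$ ratios of such values has real part greater than $\frac12$. Hence $\pi\mapsto\gamma_\pi$ is a Freiman homomorphism of order $p$ on what remains of the line.

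Now treat the $p$ directions in turn. In each, discard the lines on which $B$ has less than half its current density, and apply the argument above to the others. We are left with a set $B$ of density $\eta\ge\delta^{O(1)}$, on every line of which $\gamma$ is a Freiman homomorphism of order $p$, and so also of order 2.

Since $p\pi=0$, the character $\gamma_\pi^p$ is constant on the intersection of $B$ with each line. Let $\beta_j$ be the densities of the level sets of $\gamma_\pi^p$ in $B$, and let $\beta_{ij}$ be the densities of their projections along direction $i$. For each $i$ these projections are disjoint. The Loomis–Whitney inequality gives
$$\beta_j^{(p-1)/p}\le\prod_i\beta_{ij}^{1/p}\le\frac1p\sum_i\beta_{ij}.$$
Thus $\sum_j\beta_j^{(p-1)/p}\le1$. As $\sum_j\beta_j=\eta$, some level set has density at least $\eta^p$.

Let $\gamma_0$ be a value of $\gamma_\pi$ on this level set. There $\gamma_\pi/\gamma_0$ has order dividing $p$, so it corresponds to an element of the vector space $\operatorname{Hom}(A,\mathbb F_p)$. By Theorem A.2 there is a multiaffine $\Phi$ with $\gamma_\pi=\gamma_0\,\omega^{\Phi_\pi}$ on a subset of $B$ of density $\exp(-K^{O(1)})$. The lemma follows. □

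**Lemma A.2** *$r\le K^{O(1)}$.*

**Proof** Let $2\beta\ge\exp(-K^{O(1)})$ be the expectation in Lemma A.1. Expanding the square shows that at least a fraction $\beta$ of the pairs $(x,y)\in A^2$ satisfy
$$\Big|\mathop{\mathrm E}_\pi\,\omega^{\phi_\pi(x)-\phi_\pi(y)-\Phi_\pi(x-y)}\Big|\ge\beta.\tag{10}$$
Since $\Phi$ is multiaffine, we can write
$$\Phi_\pi(h)=\Lambda(h)(a_1,\dots,a_p)+u\cdot\lambda_{a_2,\dots,a_p}(h)+\cdots.$$
Here $\Lambda:A\to V^{\otimes p}$ and $\lambda_{a_2,\dots,a_p}:A\to V$ are homomorphisms, and the latter is multiaffine in its subscripts. The omitted terms are multilinear in proper subsets of $a_1,\dots,a_p$ and do not involve $u$.

Consider a pair satisfying (10). Fixing the best $u$ and applying parts 2 and 3 of Theorem A.3 gives
$$\operatorname{prank}\big(M(x)-M(y)-\Lambda(x-y)\big)\le K^{O(1)}.\tag{11}$$
Averaging over $u$ first shows instead that $v(x)-v(y)=\lambda_{a_2,\dots,a_p}(x-y)$ for at least a fraction $\beta$ of the tuples $(a_2,\dots,a_p)$. Hence there is one homomorphism $\lambda:A\to V$ such that at least a fraction $\beta^2$ of all pairs satisfy both (11) and
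$$v(x)-v(y)=\lambda(x-y).\tag{12}$$

Define $T(h)=\Delta(\lambda(h))+S(\Lambda(h))$. For each of these pairs, (9) and (12) give
$$T(x-y)=v(x)^{\otimes p}-v(y)^{\otimes p}-S\big(M(x)-M(y)-\Lambda(x-y)\big).$$
So $\operatorname{prank}T(h)\le K^{O(1)}$ for at least a fraction $\beta^2$ of all $h\in A$.

Since $T$ is additive in $h$, it is a multilinear form on $(A/pA)\times V^p$. Its bias is the average of the biases of the $T(h)$, which is at least $\exp(-K^{O(1)})$ by part 1 of Theorem A.3. By part 3, its partition rank $R$ is at most $K^{O(1)}$.

Now set $a_1=\dots=a_p=a$. As $p!=0$ and $t^p=t$ in $\mathbb F_p$,
$$T(h)(a,\dots,a)=\lambda(h)\cdot a.$$
Each of the $R$ products in a decomposition of $T$ has a factor that does not involve $h$. These factors become $R$ polynomials in $a$, of degree at most $p$ and with no constant term. Every common zero of them is orthogonal to $W=\lambda(A)$.

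If $\dim W>pR$, Chevalley's theorem would give a nonzero common zero in a complement of $W^\perp$, which is impossible. So $\dim W\le pR$. On the other hand, $v(x)-v(y)$ is uniform in $V$, and by (12) it lies in $W$ with probability at least $\beta^2$. Therefore
$$r\le pR+\log_p\beta^{-2}\le K^{O(1)}.$$
□

**Proof of Theorem 4.2:** By Lemma A.2, for large $r$ some $\pi$ has $\mu_A(\omega^{\phi_\pi})\le\exp(-r^{\Omega(1)})$. Every $p$-th root of unity has real part of absolute value at least $1/p$, so $|(f_\pi,\omega^{\phi_\pi})|\ge1/p$. Lemma 2.2 with $\epsilon=1/(4p^2)$ gives
$$L_A^\epsilon(f_\pi)\ge\frac1{2p}\exp(r^{\Omega(1)}).$$
Since $\log|G|=O(r^p)$, the theorem follows. □
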